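\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[english]{babel}\usepackage{times}\usepackage[T1]{fontenc}

\newtheorem{thm}{\bf{Theorem}}[section]
\newtheorem{lem}[thm]{\bf{Lemma}}
\newtheorem{df}[thm]{\bf{Definition}}
\newtheorem{cor}[thm]{\bf{Corollary}}
\newtheorem{prop}[thm]{\bf{Proposition}}
\newtheorem{ex}[thm]{\bf{Example}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\title{A Sobolev Implicit Function Theorem for Amenable Families with a Semialgebraic Outer Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The main examples of parametrically prox-regular functions are the strongly amenable families $f(x,\lambda)=g(F(x,\lambda))$, where $g$ is convex, $F$ is $\mathcal{C}^2$ and a constraint qualification holds. Their minimizers, even when uniformly stable under tilts, are in general only H\"older continuous of order $1/2$ in $\lambda$. We prove that much more is true when $g$ is semialgebraic, as it is in nonlinear, second-order cone and semidefinite programming. For $A$ of class $\mathcal{C}^1$, every continuous branch of solutions of $0\in A(x,\lambda)+\partial_xf(x,\lambda)$ that satisfies a uniform linear error bound is locally of Sobolev class $W^{1,2}$. It is absolutely continuous, with uniformly bounded energy, on every nearby line segment, and it is differentiable almost everywhere. The mappings $F$ and $A$ need not be semialgebraic, and no nondegeneracy, monotonicity or second-order sufficient condition is assumed.\\
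\indent The exponent $2$ is optimal, and the hypothesis on $g$ cannot be dropped. We also show that full substability does not imply strong variational sufficiency, even for semialgebraic data. This answers a question of Benko and Rockafellar.
\end{abstract}

\section{Introduction}

How a solution moves with the data of a problem is among the oldest questions in optimization. For generalized equations with a fixed set-valued part, Robinson's implicit function theorem \cite{rob80} gives the answer: a solution that is Lipschitz under shifts of the right-hand side is Lipschitz in every smooth parameter. This principle fails when the parameter enters the nonsmooth part of the problem, as it does when constraints move \cite{rob82}.

Levy, Poliquin and Rockafellar \cite{lpr} introduced parametrically prox-regular (para-prox-regular) functions to study this situation. Hare and Planiden \cite{hp} related the property to monotonicity of the partial subdifferential and established it for finite weighted sums and maxima, leaving infinite families for future work. The central examples in both papers are the strongly amenable families
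$$f(x,\lambda)=g(F(x,\lambda)),$$
with $g$ convex, $F$ of class $\mathcal{C}^2$, and a constraint qualification in force. We consider the associated systems
\begin{equation}\label{eq:sys}
0\in A(x,\lambda)+\partial_xf(x,\lambda),
\end{equation}
with $A$ of class $\mathcal{C}^1$. These describe stationary points when $A=0$, and variational inequalities over moving sets when $g$ is an indicator function.

Lipschitz dependence of the solution on $\lambda$ requires an additional hypothesis, such as nondegeneracy, constant rank \cite{rd}, or the coderivative condition of \cite{lpr}. Without one, the known conclusion is H\"older continuity of order $1/2$; see Gfrerer \cite{gfr}, Bonnans and Shapiro \cite{bs}, and Mordukhovich and Nghia \cite{mn14,mn16}. That exponent is sharp, but it says nothing about whether the solution has a derivative anywhere, or whether a path of solutions has finite length.

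The purpose of this article is to settle these questions when $g$ is semialgebraic. Our only stability hypothesis on a continuous branch of solutions $x(\lambda)$ is a linear error bound that is uniform in $\lambda$. Theorem \ref{thm:main} then gives
$$\int\Big|\frac{d}{dt}\,x(\lambda_0+te)\Big|^2dt\leq C\qquad(|e|=1)$$
on every segment near the reference parameter, and shows that $x(\cdot)$ is of class $W^{1,2}$ and differentiable almost everywhere. Thus, if such a segment is cut into $N$ equal steps, the root mean square displacement of the solution per step is $O(1/N)$, where the H\"older estimate gives $O(1/\sqrt N)$. The theorem covers degenerate nonlinear semidefinite programs with arbitrary $\mathcal{C}^2$ data, and it applies to saddle points as well as minimizers.

If $A=0$ and $f$ is strongly convex in $(x,\lambda)$ jointly, the energy bound follows from monotonicity in a few lines. We claim no novelty for that observation, which resembles regularity via duality \cite{san}. A local form of joint strong convexity is strong variational sufficiency. Benko and Rockafellar \cite{br} proved that it implies a uniform kind of tilt stability, called full substability, and asked whether the converse holds. Example \ref{ex:br} shows that it does not, even for semialgebraic $f$. So the theorem cannot be reduced to the jointly strongly convex case by adding a multiple of $|\lambda|^2$. Nor does it follow from convex analysis alone, since it is false for general $g$ (Example \ref{ex:wild}).

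The proof combines two facts. By monotonicity, refining a partition geometrically toward a few points increases a certain discrete energy by at most a constant factor. By semialgebraicity, the solution seen from any one point follows a power law, except at a bounded number of scales. The second fact limits how many times the first must be applied. Replacing smooth data by Taylor polynomials in order to use semialgebraic bounds is an idea of Yomdin \cite{yc}. Expressing an error bound through a proximal step is standard \cite{dl}, and Lemma \ref{lem:newton} is an elementary Newton polygon substitute for the preparation theorem of \cite{lr}. An analogous phenomenon in another setting is the Sobolev regularity of roots of polynomials with smooth coefficients \cite{pr}.

Section \ref{sec:prelim} contains the definitions and a reduction to Lipschitz $g$. Section \ref{sec:ex} gives examples that delimit the theorem. Sections \ref{sec:mono} and \ref{sec:power} establish the two facts above, and Section \ref{sec:main} combines them. Section \ref{sec:adv} treats stable minimizers, conic constraints, weighted sums and infinite weighted maxima. Section \ref{sec:open} lists what remains open.

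\section{Preliminaries}\label{sec:prelim}

Notation follows \cite{rw}. We write $p=(x,\lambda)\in\R^n\times\R^m$ and fix a reference point $\bar p=(\bar x,\bar\lambda)$.

\begin{df}\cite{lpr}\label{df:amen}
The function $f$ is \textbf{strongly amenable} in $x$ at $\bar x$ with compatible parametrization by $\lambda$ at $\bar\lambda$ if $f=g\circ F$ near $\bar p$, where $F$ is a $\mathcal{C}^2$ mapping into $\R^d$, the \textbf{outer function} $g:\R^d\to\R\cup\{\infty\}$ is proper, lsc and convex, $F(\bar p)\in\dom g$, and
\begin{equation}\label{eq:cq}
\mu\in N_{\dom g}(F(\bar p)),\quad\nabla_xF(\bar p)^*\mu=0\quad\Longrightarrow\quad\mu=0.
\end{equation}
For brevity, we call such an $f$ an \textbf{amenable family} at $\bar p$.
\end{df}

An amenable family is continuously para-prox-regular \cite[Proposition 2.2]{lpr}. Condition (\ref{eq:cq}) persists near $\bar p$, and there the chain rule \cite[Theorem 10.6]{rw} gives
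$$\partial_xf(p)=\nabla_xF(p)^*\partial g(F(p)).$$
Given a $\mathcal{C}^1$ mapping $A$ with values in $\R^n$, we set $G:=A+\partial_xf$.

\begin{df}\label{df:stable}
A mapping $x(\cdot)$, continuous at $\bar\lambda$ with $x(\bar\lambda)=\bar x$, is a \textbf{stable branch} of solutions of (\ref{eq:sys}) if there exist $\kappa,\epsilon>0$ such that, for $|\lambda-\bar\lambda|<\epsilon$, we have $0\in G(x(\lambda),\lambda)$ and
\begin{equation}\label{eq:eb}
|z-x(\lambda)|\leq\kappa|v|\quad\mbox{whenever }v\in G(z,\lambda),\ |z-\bar x|<\epsilon,\ |v|<\epsilon.
\end{equation}
\end{df}

This holds in particular when $v\in G(x,\lambda)$ has a locally unique solution that is continuous in $(v,\lambda)$ and Lipschitz in $v$, uniformly in $\lambda$. The corresponding notion for minimizers is the following.

\begin{df}\cite{br}
The point $\bar x$ is \textbf{fully substable} if, for small $\delta>0$, the mapping
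$$M(v,\lambda):=\argmin_{|x-\bar x|<\delta}\{f(x,\lambda)-\langle v,x-\bar x\rangle\}$$
has $M(0,\bar\lambda)=\bar x$ and, near $(0,\bar\lambda)$, both $M$ and the minimum value are single-valued, continuous, and Lipschitz in $v$ uniformly in $\lambda$.
\end{df}

An amenable family is prox-regular in $(x,\lambda)$ jointly \cite[Proposition 13.32]{rw}, and (\ref{eq:cq}) implies the basic constraint qualification of \cite{br}. Continuous para-prox-regularity makes localization in function values unnecessary. So \cite[Theorem 1.1]{br} specializes as follows.

\begin{thm}\cite{br}\label{thm:br}
Let $f$ be an amenable family at $\bar p$ and let $\bar x$ be fully substable. For $(z,v,\lambda)$ near $(\bar x,0,\bar\lambda)$, one has $v\in\partial_xf(z,\lambda)$ if and only if $z=M(v,\lambda)$.
\end{thm}

A set is \emph{semialgebraic} if it is a finite union of sets given by finitely many polynomial equations and inequalities. A function is semialgebraic if its epigraph is. Sets defined from semialgebraic sets by first-order formulas are semialgebraic, and a set-valued mapping with semialgebraic graph has a semialgebraic selection on its domain \cite[Chapters 2 and 6]{vdd}.

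We also use a classical criterion of Riesz. If $V$ is a continuous curve on an interval, and the sums $\sum_i|V(t_{i+1})-V(t_i)|^2/(t_{i+1}-t_i)$ over the uniform dyadic partitions are at most $C$, then $V$ is absolutely continuous and $\int|V'|^2\leq C$. Indeed, these sums are the energies of piecewise linear interpolants that converge uniformly to $V$.

The next lemma removes infinite values by exact penalization.

\begin{lem}\label{lem:reduce}
Let $f=g\circ F$ be an amenable family with $g$ semialgebraic, and let $x(\cdot)$ be a stable branch. Then $g$ can be replaced by a finite, Lipschitz, convex, semialgebraic function in such a way that $x(\cdot)$ remains a stable branch and $f(x(\lambda),\lambda)$ is unchanged for $\lambda$ near $\bar\lambda$.
\end{lem}
\textbf{Proof:} Let $\bar u=F(\bar p)$ and
$$\mathcal{M}:=\{\mu\in\partial g(\bar u):A(\bar p)+\nabla_xF(\bar p)^*\mu=0\}\neq\emptyset.$$
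Suppose $p_k\to\bar p$, $\mu_k\in\partial g(F(p_k))$ and $A(p_k)+\nabla_xF(p_k)^*\mu_k=0$. If $|\mu_k|\to\infty$ along a subsequence, dividing the subgradient inequality by $|\mu_k|$ produces a unit vector that violates (\ref{eq:cq}). Hence $\{\mu_k\}$ is bounded, and its cluster points lie in $\mathcal{M}$. In particular, $\mathcal{M}$ is compact. Choose $R>\max\{|\mu|:\mu\in\mathcal{M}\}$ and define
$$g_R(u):=\sup_{|\mu|\leq R}\{\langle\mu,u\rangle-g^*(\mu)\}.$$
This function is finite, convex, $R$-Lipschitz and semialgebraic, with $g_R\leq g$ and $g_R(\bar u)=g(\bar u)$. Since $g_R^*=g^*$ on the ball of radius $R$, the relations $\mu\in\partial g(u)$ and $\mu\in\partial g_R(u)$ are equivalent when $|\mu|<R$, and they then imply $g_R(u)=g(u)$.

The multipliers of $x(\lambda)$ have norm less than $R$ for $\lambda$ near $\bar\lambda$. So $x(\lambda)$ solves the new system, with the same function value. Next, let $\mu\in\partial g_R(F(p))$, with $p$ near $\bar p$ and $A(p)+\nabla_xF(p)^*\mu$ near $0$. Then $|\mu|<R$. Otherwise, since $\partial g_R(\bar u)\subseteq\partial g(\bar u)$, a limit would give an element of $\mathcal{M}$ of norm $R$. Hence $\mu\in\partial g(F(p))$, and (\ref{eq:eb}) is inherited with a smaller $\epsilon$.\qed

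\section{Examples}\label{sec:ex}

In this section $A=0$. If $f$ is finite, continuous and strongly convex in $x$ with a modulus independent of $\lambda$, then its minimizer is fully substable and forms a stable branch.

\subsection{Basic Examples}

The exponent $2$ cannot be improved, even for the maximum of two $\mathcal{C}^\infty$ functions.

\begin{ex}\label{ex:two}
Let $\theta(s)=\exp(-1/s^2)$, with $\theta(0)=0$, and for $x\in\R$, $\lambda\in\R^2$ define
$$f(x,\lambda):=\tfrac12x^2+|\theta(\lambda_1)x-\lambda_2|.$$
The minimizer is not of class $W^{1,q}$ near $0$ for any $q>2$.
\end{ex}
\textbf{Proof:} If $|\lambda_2|<\theta(\lambda_1)^2$, then $x(\lambda)=\lambda_2/\theta(\lambda_1)$. Integrating $|\partial x/\partial\lambda_2|^q$ over these $\lambda_2$ gives $2\theta(\lambda_1)^{2-q}$, which is not integrable near $\lambda_1=0$.\qed\medskip

The error bound cannot be replaced by uniform quadratic growth at the minimizer.

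\begin{ex}
Let $f(x,\lambda):=\max\{x^2,\lambda-x^2\}$ for $x\geq0$ and $f(x,\lambda):=\infty$ for $x<0$. The minimizer $x(\lambda)=\sqrt{\max\{\lambda,0\}/2}$ is not of class $W^{1,2}$ near $0$, although $f(x,\lambda)\geq f(x(\lambda),\lambda)+|x-x(\lambda)|^2$ everywhere.
\end{ex}
\textbf{Proof:} For $x\geq0$ we have $f(x,\lambda)-f(x(\lambda),\lambda)=|x^2-x(\lambda)^2|\geq|x-x(\lambda)|^2$, while $x'(\lambda)^2=1/(8\lambda)$ for $\lambda>0$. (Here (\ref{eq:eb}) fails because $x=0$ is stationary for every $\lambda$.)\qed\medskip

Some restriction on the outer function is necessary. In the next example one may take $g=f$ and let $F$ be the identity.

\begin{ex}\label{ex:wild}
There is a finite convex function $f$ on $\R\times\R$, strongly convex in $x$ uniformly in $\lambda$, whose minimizer $x(\lambda)$ is nowhere differentiable.
\end{ex}
\textbf{Proof:} Let $\chi(z)=z\exp(-z^2)$ and
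$$H(z,\lambda):=\sum_{k\geq0}4^{-k}\chi(2^kz)\sin(2^k\lambda),$$
a $\mathcal{C}^1$ function. Both $|\chi(z)|$ and $|\chi''(z)|$ are at most a constant times $\min\{|z|,1/|z|\}$. So the derivatives $\partial_z^2$ and $\partial_\lambda^2$ of the partial sums are bounded in absolute value by one constant $C_0$. Set
$$\Phi(z,\lambda):=\tfrac12z^2-\tfrac12\lambda^2+\frac{H(z,\lambda)}{2C_0},\qquad f(x,\lambda):=\max_z\{xz-\Phi(z,\lambda)\}.$$
The function $\Phi$ is concave in $\lambda$. In $z$ it is strongly convex with a $\frac32$-Lipschitz derivative. Hence $f$ is finite, jointly convex, and $\frac23$-strongly convex in $x$. Its minimizer is
$$x(\lambda)=\partial_z\Phi(0,\lambda)=\frac1{2C_0}\sum_{k\geq0}2^{-k}\sin(2^k\lambda),$$
which has a finite derivative at no point, by a theorem of Hardy \cite{hardy}.\qed

\subsection{Variational Sufficiency}

\emph{Variational sufficiency} holds at $\bar x$ if, for each $\bar y$ with $(0,\bar y)\in\partial f(\bar p)$, there is $c\geq0$ such that $f_c:=f+\frac c2|\lambda-\bar\lambda|^2$ is variationally convex at $\bar p$ for $(0,\bar y)$. The \emph{strong} version requires variational strong convexity. Either version implies that an $f_c$-attentive localization of $\partial f_c$ around $(\bar p,(0,\bar y))$ is monotone \cite[Theorem 2.1]{br}. After \cite[Theorem 1.1]{br} it is asked whether full substability implies strong variational sufficiency, given joint prox-regularity and the basic constraint qualification. Amenable families have both of these properties, so the following example gives a negative answer.

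\begin{ex}\label{ex:br}
Let $a=10^{-3}$, and for $x\in\R$, $\lambda\in\R^2$ define
$$f(x,\lambda):=x^2+\sqrt{(\lambda_1x-\lambda_2)^2+(a\lambda_1^2-2x^2)^2}.$$
This is an amenable family at the origin with a semialgebraic outer function. The point $\bar x=0$ is fully substable, but variational sufficiency fails there.
\end{ex}
\textbf{Proof:} Fix $\lambda$ and write $(\lambda_1x-\lambda_2,\,a\lambda_1^2-2x^2)=N(\cos\phi,\sin\phi)$ with $N\geq0$. Where $N>0$,
$$\partial_x^2f=2-4\sin\phi+\frac{(4x\cos\phi+\lambda_1\sin\phi)^2}{N}.$$
If $\sin\phi\leq\frac14$, this is at least $1$. Otherwise $2x^2<a\lambda_1^2$, so $4|x|\leq|\lambda_1|/8$, and $N\leq4a\lambda_1^2$. The last term is then at least $1/(256a)>3$, so again $\partial_x^2f\geq1$. There are at most two points with $N=0$, and at these $\partial_xf$ can only jump upward, because $f+x^2$ is convex in $x$. Thus $f(\cdot,\lambda)$ is $1$-strongly convex for every $\lambda$. Since $f(x,0)=3x^2$, the point $\bar x=0$ is fully substable.

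For $s\neq0$, the function $f$ is smooth near $(x,\lambda_1,\lambda_2)=(0,s,0)$, with gradient $(0,2as,0)$ at that point. Hence $0\in\partial f(0)$. For every $c$, the value and the gradient of $f_c$ at $(0,s,0)$ tend to $0$ with $s$. For small $x$,
$$f_c(x,s,sx)=\Big(a+\frac c2\Big)s^2-\Big(1-\frac{cs^2}2\Big)x^2,$$
which is strictly concave in $x$ once $cs^2<2$. So no attentive localization of $\partial f_c$ around $(0,0)$ is monotone.\qed

\section{Monotonicity}\label{sec:mono}

In Sections \ref{sec:mono}--\ref{sec:main}, $f=g\circ F$ is an amenable family with $g$ semialgebraic, and $x(\cdot)$ is a stable branch. By Lemma \ref{lem:reduce}, we take $g$ finite and $R$-Lipschitz. After multiplying by a cutoff function, we take $F$ and $A$ globally defined with compact support.

Fix $r>0$ that bounds the Lipschitz constant of $A$ and the norms of the Hessians of $\langle\mu,F\rangle$ for $|\mu|\leq R$. Then $f+\frac r2|\cdot|^2$ is convex, as a supremum of convex functions. The same is true when $F$ is replaced by any of its second-order Taylor polynomials. The letter $C$ denotes constants that depend only on the system and the branch.

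We first restate the error bound. Define the proximal step
\begin{equation}\label{eq:step}
S(z,\lambda):=\argmin_x\{f(x,\lambda)+\langle A(z,\lambda),x-z\rangle+r|x-z|^2\}.
\end{equation}
The objective is continuous and $r$-strongly convex in $x$. So $S$ is single-valued and continuous, and $S(x(\lambda),\lambda)=x(\lambda)$. With $z^+=S(z,\lambda)$, the vector
$$v=A(z^+,\lambda)-A(z,\lambda)+2r(z-z^+)$$
belongs to $G(z^+,\lambda)$ and has $|v|\leq3r|z-z^+|$. By (\ref{eq:eb}), there is an open neighborhood $\Omega$ of $\bar p$ such that, with $\kappa_1=1+3r\kappa$,
\begin{equation}\label{eq:eb2}
|z-x(\lambda)|\leq\kappa_1|z-S(z,\lambda)|\quad\mbox{for }(z,\lambda)\in\Omega.
\end{equation}
Fix a closed ball $U_0$ around $\bar\lambda$ on which $x(\cdot)$ solves the system, so small that $(x(\lambda'),\lambda)\in\Omega$ for all $\lambda,\lambda'\in U_0$. Taking $z=x(\lambda')$ in (\ref{eq:eb2}) shows that $x(\cdot)$ is continuous on $U_0$.

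Hare and Planiden \cite[Section 4]{hp} work with monotonicity in $x$ for fixed $\lambda$. We need it in both variables. For $\lambda\in U_0$ and $p=(x(\lambda),\lambda)$, choose $\mu(\lambda)\in\partial g(F(p))$ with $A(p)+\nabla_xF(p)^*\mu(\lambda)=0$. The multiplier mapping has closed graph, so the choice can be made measurable. Then
$$Y(\lambda):=\nabla_\lambda F(p)^*\mu(\lambda)$$
is bounded and measurable. Along a line $\lambda(t)=\lambda_0+te$ with $|e|=1$, put
$$X(t):=(x(\lambda(t)),\lambda(t)),\quad\xi(t):=(-A(X(t)),Y(\lambda(t))),\quad y(t):=\langle Y(\lambda(t)),e\rangle.$$
We consider only those $t$ with $\lambda(t)\in U_0$. Note that $|X(t)-X(s)|\geq|t-s|$. Convexity of $g$ and Taylor's formula give
\begin{equation}\label{eq:sub}
f(p)\geq f(X(t))+\langle\xi(t),p-X(t)\rangle-\frac r2|p-X(t)|^2\quad\mbox{for all }p.
\end{equation}

For an interval $I=[a,b]$, define
$$Q(I):=\frac{|X(b)-X(a)|^2}{b-a},\qquad\nu(I):=y(b)-y(a)+3rQ(I),$$
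both being $0$ if $a=b$. Neither quantity changes when the line is reversed. Since $A$ is $r$-Lipschitz,
\begin{equation}\label{eq:pair}
\big|\langle\xi(b)-\xi(a),X(b)-X(a)\rangle-(y(b)-y(a))(b-a)\big|\leq r|X(b)-X(a)|^2.
\end{equation}
Adding two instances of (\ref{eq:sub}) and using (\ref{eq:pair}), we obtain
\begin{equation}\label{eq:mono}
y(b)-y(a)\geq-2rQ(I),\qquad\mbox{hence}\qquad\nu(I)\geq rQ(I).
\end{equation}
The next lemma shows that $\nu(I)$, which involves only the endpoints, controls the oscillation of $X$ at all scales around any single point of $I$. For $q\in I$, let
$$\omega_{I,q}(s):=\max\{|X(t)-X(q)|:t\in I,\ |t-q|\leq s\}.$$

\begin{lem}\label{lem:hardy}
For every line, every $I=[a,b]$ and every $q\in I$,
\begin{equation}\label{eq:split}
Q([a,q])+Q([q,b])\leq C\nu(I)
\end{equation}
and
\begin{equation}\label{eq:dini}
\int_0^\infty\frac{\omega_{I,q}(s)^2}{s^2}\,ds\leq C\nu(I).
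\end{equation}
\end{lem}
\textbf{Proof:} Define
$$\varphi(p):=f(p)-f(X(a))-\langle\xi(a),p-X(a)\rangle+r|p-X(a)|^2.$$
This function is $r$-strongly convex in $p$, and $\varphi(p)\geq\frac r2|p-X(a)|^2$ by (\ref{eq:sub}). Let $B(t)=\min_x\varphi(x,\lambda(t))$, let $u(t)$ be the minimizer, and put $V(t)=(u(t),\lambda(t))$. Then $B$ is finite, convex and nonnegative, with $B(a)=0$ and $V(a)=X(a)$.

The problems defining $u(t)$ and $S(u(a),\lambda(t))$ differ only by an affine term whose slope has norm at most $r|t-a|$. So these two points are within $|t-a|$ of each other. Applying (\ref{eq:eb2}) with $z=u(a)$ gives
\begin{equation}\label{eq:compare}
|X(t)-X(a)|\leq(2\kappa_1+1)|V(t)-V(a)|.
\end{equation}
By (\ref{eq:sub}) at $t=b$ and by (\ref{eq:pair}),
$$B(b)\leq\varphi(X(b))\leq\langle\xi(b)-\xi(a),X(b)-X(a)\rangle+\frac{3r}2|X(b)-X(a)|^2\leq(b-a)\nu(I).$$
Convexity yields $\frac r2|V(t)-V(a)|^2\leq B(t)\leq(t-a)\nu(I)$ on $I$. Therefore
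\begin{equation}\label{eq:holder}
|X(t)-X(a)|^2\leq C(t-a)\nu(I)\quad\mbox{for }t\in I.
\end{equation}
This and its counterpart at $b$ prove (\ref{eq:split}).

Choose $\gamma(t)\in\partial B(t)$ with $\gamma(a)=0$. Then $(0,\gamma(t))$ is a subgradient at $(u(t),t)$ of the $r$-strongly convex function $(x,t)\mapsto\varphi(x,\lambda(t))$. Hence
$$r|V(t')-V(t)|^2\leq(\gamma(t')-\gamma(t))(t'-t).$$
Let $c$ be the midpoint of $I$, so that $\gamma(c)\leq B(b)/(b-c)\leq2\nu(I)$. Divide by $t'-t$ and sum over a partition of $[a,c]$. The right-hand side telescopes, so $V$ is absolutely continuous on $[a,c]$ and $\int_a^c|V'|^2\leq2\nu(I)/r$. By (\ref{eq:compare}) and Hardy's inequality,
$$\int_0^{c-a}\frac{\omega_{I,a}(s)^2}{s^2}\,ds\leq C\int_0^{c-a}\Big(\frac1s\int_a^{a+s}|V'|\Big)^2ds\leq C\nu(I).$$
For $s\geq c-a$, use $\omega_{I,a}(s)^2\leq C(b-a)\nu(I)$, which follows from (\ref{eq:holder}). This proves (\ref{eq:dini}) for $q=a$, and by symmetry for $q=b$.

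For a general $q$, apply these two cases to $[a,q]$ and $[q,b]$. By (\ref{eq:split}), we have $\nu([a,q])+\nu([q,b])\leq C\nu(I)$, which completes the proof.\qed

\section{Power Laws}\label{sec:power}

We now use the hypothesis that $g$ is semialgebraic. The curve $X$ need not be semialgebraic, and it may oscillate infinitely often. Seen from any one of its points, however, it is close in relative terms to an algebraic curve of bounded degree, at all small scales at once. It is important that the degree does not depend on the accuracy.

\begin{lem}\label{lem:model}
There is an integer $D$ such that for every $\eta>0$ there is $\rho>0$ with the following property. For every line with $|\lambda_0-\bar\lambda|\leq\rho$, there is a mapping $w:(0,\rho]\to\R^{n+m}$ such that
$$|X(s)-X(0)-w(s)|\leq\eta|w(s)|,$$
and each coordinate of $w$ satisfies an equation $P_i(s,w_i(s))=0$, where $P_i$ is a nonzero real polynomial of degree at most $D$.
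\end{lem}
\textbf{Proof:} Given a point $p_0$, let $F_0$ and $A_0$ be the Taylor polynomials of $F$ and $A$ at $p_0$, of orders $2$ and $1$ respectively. Define $S_0$ by (\ref{eq:step}), with $g\circ F_0$ and $A_0$ in place of $f$ and $A$. Fix $\delta\in(0,1)$ with $2\kappa_1\delta\leq\eta$, and write $\Delta=|(z,\lambda)-p_0|$.

We claim that there is $\tau>0$, independent of $p_0$, such that
\begin{equation}\label{eq:model}
|S(z,\lambda)-S_0(z,\lambda)|\leq\delta\Delta
\end{equation}
whenever $0<\Delta\leq\tau$ and at least one of $S(z,\lambda)$, $S_0(z,\lambda)$ is within $\Delta$ of $z$. Indeed, $g$ is Lipschitz, and $\nabla^2F$ and $\nabla A$ are uniformly continuous. So for small $\tau$ the two objectives differ by less than $r\delta^2\Delta^2/4$ on the ball $|x-z|\leq2\Delta$. Suppose one of them has its minimizer $x_*$ within $\Delta$ of $z$. On the sphere $|x-x_*|=\delta\Delta$ it exceeds its minimum by at least $r\delta^2\Delta^2/2$. The other objective is therefore larger on this sphere than at $x_*$. Being convex, it has its minimizer inside the sphere, which proves the claim.

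Decrease $\tau$ so that $\Omega$ contains the ball of radius $2\tau$ around $\bar p$. Choose $\rho$ so that $|\lambda-\bar\lambda|\leq2\rho$ implies $\lambda\in U_0$ and $|(x(\lambda),\lambda)-\bar p|\leq\tau/2$. Take $p_0=X(0)$. For $0<s\leq\rho$ and $\lambda=\lambda(s)$, consider the approximate solutions of the model,
$$Z(s):=\{z:\Delta\leq\tau,\ |S_0(z,\lambda)-z|\leq\delta\Delta\}.$$
By (\ref{eq:model}), this set contains $x(\lambda)$. Also by (\ref{eq:model}), every $z\in Z(s)$ has $|S(z,\lambda)-z|\leq2\delta\Delta$, so $|z-x(\lambda)|\leq\eta\Delta$ by (\ref{eq:eb2}). Hence, for any selection $z(s)\in Z(s)$, the mapping $w(s)=(z(s),\lambda(s))-p_0$ satisfies the required inequality.

Let $\pi$ list $p_0,e,\delta,\tau$ and the coefficients of $F_0$ and $A_0$. The relation $z\in Z(s)$ says that $\Delta\leq\tau$ and that some minimizer of the model objective lies within $\delta\Delta$ of $z$. This defines a single semialgebraic set of triples $(\pi,s,z)$. Fix a semialgebraic selection $z(\pi,s)$, once and for all.

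For each $\pi$, the graph of $s\mapsto w_i(\pi,s)$ is described by sign conditions on a fixed finite list of polynomials, with $\pi$ substituted. The graph has empty interior in the plane, so each of its points is a zero of one of these polynomials that does not vanish identically. Let $P_i$ be the product of those that do not vanish identically. Its degree is bounded independently of $\pi$.\qed\medskip

By a \emph{monomial} we mean a function $cs^\beta$ of $s>0$, where $c=0$ is allowed.

\begin{lem}\label{lem:newton}
Given $D\geq1$, let $\mathcal{B}=\{k/l:k,l\in\mathbb{Z},\ |k|\leq D,\ 1\leq l\leq D\}$. There is $N=N(D)$, and for every $\eta>0$ there is $\Lambda=\Lambda(D,\eta)$, with the following property. To each nonzero real polynomial $P(s,w)$ of degree at most $D$ one can associate at most $N$ real monomials with exponents in $\mathcal{B}$, and at most $N$ intervals $[a,\Lambda a]\subset(0,\infty)$, such that every real zero $(s,w)$ of $P$ with $s>0$ outside these intervals satisfies
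$$|w-cs^\beta|\leq\eta|w|$$
for one of the monomials.
\end{lem}
\textbf{Proof:} The zero monomial covers $w=0$, so let $w\neq0$. Write $P=\sum a_{ij}s^iw^j$, a sum of at most $N_0=(D+1)^2$ terms, and let $0<\delta<1/N_0$. Let $\Gamma$ be the set of $(i,j)$ for which $|a_{ij}s^iw^j|$ is at least $\delta$ times the largest such term. Since $P(s,w)=0$, the set $\Gamma$ has at least two elements. Any two of them satisfy
$$\big|(i-i')\log s+(j-j')\log|w|+\log|a_{ij}/a_{i'j'}|\big|\leq\log(1/\delta).$$
Suppose $\Gamma$ contains two points with the same $j$, or three points that are not collinear. Then these inequalities confine $\log s$ to an interval of length $4D\log(1/\delta)$ determined by $P$, $\Gamma$ and $\delta$. We exclude the corresponding intervals of $s$. There are at most $2^{N_0}$ of them, and $\Lambda=\delta^{-4D}$.

In the remaining case, $i+\beta j$ is constant on $\Gamma$ for some $\beta\in\mathcal{B}$. Put $u=ws^{-\beta}$ and factor
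$$\sum_{(i,j)\in\Gamma}a_{ij}u^j=a\prod_k(u-\zeta_k)$$
over $\mathbb{C}$. There are between $1$ and $D$ factors. Since $P(s,w)=0$,
$$|a|\prod_k|u-\zeta_k|\leq N_0\delta\max_{(i,j)\in\Gamma}|a_{ij}u^j|\leq N_0\delta\,|a|\prod_k(|u|+|\zeta_k|).$$
So some root $\zeta$ has $|u-\zeta|\leq\gamma(|u|+|\zeta|)$, where $\gamma=(N_0\delta)^{1/D}$. This gives $|u-\operatorname{Re}\zeta|\leq\frac{2\gamma}{1-\gamma}|u|$, which is at most $\eta|u|$ for small $\delta$. The monomials $(\operatorname{Re}\zeta)s^\beta$, taken over all $\Gamma$ and $\zeta$, number at most $D2^{N_0}$.\qed\medskip

Fix the set $\mathcal{B}$ that corresponds to the degree $D$ of Lemma \ref{lem:model}.

\begin{df}
The curve $X$ obeys a \textbf{power law} with tolerance $\theta$ to the right of $q$ over $(s_1,s_2)$ if there are a vector $c\neq0$ and an exponent $\beta\in\mathcal{B}$ such that
$$|X(q+s)-X(q)-cs^\beta|\leq\theta|c|s^\beta\quad\mbox{for }s_1<s<s_2.$$
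A power law to the left is defined with $X(q-s)$ in place of $X(q+s)$.
\end{df}

By continuity, the inequality extends to each positive endpoint of $(s_1,s_2)$.

\begin{prop}\label{prop:power}
For every $\theta>0$ there are $K$ and $\rho>0$ with the following property. For every line and every $q$ with $|\lambda(q)-\bar\lambda|\leq\rho$, there is a set $E_q^0\subset(0,\infty)$ of at most $K$ numbers such that $X$ obeys power laws with tolerance $\theta$ on both sides of $q$ over every interval $(s_1,s_2)$ that misses $E_q^0$ and has $0\leq2s_1\leq s_2\leq\rho$.
\end{prop}
\textbf{Proof:} It suffices to treat the right side, with $q=0$. Let $\eta>0$ be small. Apply Lemma \ref{lem:model}, and then apply Lemma \ref{lem:newton} to each coordinate of $w$. Let $\mathcal{Z}$ be the union of the excluded intervals. Add to $\mathcal{Z}$ all $s$ at which two of the listed nonzero monomials with different exponents have absolute values with ratio in $[\eta,1/\eta]$. Then $\mathcal{Z}$ is a union of closed intervals. Their number, and the ratio of the endpoints of each, are bounded independently of the line.

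Let $s\in(0,\rho]\setminus\mathcal{Z}$. Approximate each $w_i(s)$ by a listed monomial, and let $\beta$ be the exponent of the one that is largest in absolute value. Replace by zero those with a different exponent; each is smaller than the largest by a factor of $\eta$. We obtain a vector $c\neq0$ with
\begin{equation}\label{eq:vec}
|X(s)-X(0)-cs^\beta|\leq C_1\eta|c|s^\beta,
\end{equation}
where $C_1$ depends only on $n+m$. The pair $(c,\beta)$ comes from a list of at most $N^{n+m}$ pairs, and this bound does not depend on $\eta$.

Suppose two pairs $(c,\beta)$ and $(c',\beta')$ satisfy (\ref{eq:vec}) at the same $s\notin\mathcal{Z}$. For small $\eta$, the norms of $cs^\beta$ and $c's^{\beta'}$ agree within a factor of $2$. Their largest coordinates then agree in absolute value within a factor of $2\sqrt{n+m}\leq1/\eta$. It follows that $\beta=\beta'$, and then that $|c-c'|\leq3C_1\eta|c|$.

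Now take an interval in $(0,\rho]\setminus\mathcal{Z}$. The subsets on which the various pairs satisfy (\ref{eq:vec}) form a finite cover by relatively closed sets. By connectedness, any two nonempty members are joined by a chain of at most $N^{n+m}$ members in which consecutive ones intersect. So, if $\eta$ is small enough in terms of $\theta$, $N$ and $n+m$, a single pair gives a power law with tolerance $\theta$ over the whole interval.

Finally, let $E_q^0$ contain the endpoints of each interval making up $\mathcal{Z}$, together with points inside it whose consecutive ratios are at most $3/2$. A bounded number of points suffices. An interval $(s_1,s_2)$ with $s_2\geq2s_1$ that misses $E_q^0$ also misses $\mathcal{Z}$.\qed\medskip

A power law with exponent less than $1$ is singular at its center and smooth elsewhere. Two power laws with well separated centers therefore regularize each other. The next lemma makes this precise in terms of
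$$\omega_q(s):=\max_{|u|\leq s}|X(q+u)-X(q)|.$$

\begin{lem}\label{lem:two}
There are constants $L\geq4$, $K$ and $\rho>0$, and for every line and every $q$ with $|\lambda(q)-\bar\lambda|\leq\rho$ a set $E_q\subset(0,\infty)$ of at most $K$ numbers, with the following property. Let $q,q'$ be two such points of the same line, and let $0<s_1<s_2\leq\rho$. If $(s_1,s_2)$ misses $E_q\cup E_{q'}$ and $Ls_1\leq|q-q'|\leq s_2/2$, then
\begin{equation}\label{eq:regular}
\omega_q(s_1)\leq3\,\frac{s_1}s\,\omega_q(s)\quad\mbox{for all }s\in[s_1,s_2].
\end{equation}
\end{lem}
\textbf{Proof:} The constant $L$ will be chosen in terms of $\mathcal{B}$ alone. Apply Proposition \ref{prop:power} with $\theta=1/L$. For $0\leq s\leq\rho$, put
$$s^+:=\max\{s'\leq\rho:\omega_q(s')=\omega_q(s)\},$$
and note that $0^+=0$. Let $E_q$ consist of $E_q^0$ and the numbers $s^+$ for $s\in E_q^0\cap(0,\rho]$. This at most doubles $K$.

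Let $s_0$ be the largest element of $E_q^0\cup\{0\}$ that does not exceed $s_1$. We have power laws on both sides of $q$ over $(s_0,s_2)$, and on both sides of $q'$ over $(s_1,s_2)$. By symmetry, assume $q'<q$. Put $d=q-q'$ and $H=|X(q)-X(q')|>0$.

Let $(c,\beta)$ describe the law to the right of $q'$. Then $\frac23H\leq|c|d^\beta\leq2H$. Using this law at $d$ and at $d+u$, we find that for $|u|\leq d/2$,
\begin{equation}\label{eq:smooth}
\Big|\,|X(q+u)-X(q)|-|c|d^\beta\big|(1+u/d)^\beta-1\big|\,\Big|\leq\frac{C_0H}L,
\end{equation}
where $C_0$ depends only on $\mathcal{B}$. The law to the left of $q$ gives a similar estimate near $q'$. After enlarging $C_0$, we conclude that
\begin{equation}\label{eq:small}
\omega_q(d/L)\leq\frac{C_0H}L\quad\mbox{and}\quad\omega_{q'}(d/L)\leq\frac{C_0H}L.
\end{equation}
Let $\beta_0\in[0,1)$ be an upper bound for the elements of $\mathcal{B}$ that are less than $1$. Choose $L\geq4$ so large that $C_0/L<L^{-\beta_0}/12$.

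Consider any of the four laws, and suppose the increment of $X$ on that side is at least $H/4$ at some scale in $[d/2,d]$. If its exponent were less than $1$, the increment at scale $d/L$ would be at least $\frac13L^{-\beta_0}\cdot\frac H4$, contrary to (\ref{eq:small}). So its exponent is at least $1$. This applies to the right of $q'$ and to the left of $q$, where the increment at scale $d$ is $H$. In particular $\beta\geq1$, and (\ref{eq:smooth}) gives
$$|X(q+d/2)-X(q)|\geq\frac H3-\frac H{12}=\frac H4.$$
Thus both laws at $q$ have exponent at least $1$.

It remains to rule out a large excursion at distance less than $s_0$ from $q$. By (\ref{eq:small}),
$$\omega_q(s_0)\leq\omega_q(d/L)<H\leq\omega_q(s_2).$$
So $s_0^+<s_2$, and since $(s_1,s_2)$ misses $E_q$, we have $s_0^+\leq s_1$. Let $s_1<s'\leq s\leq s_2$. Then $\omega_q(s')>\omega_q(s_0)$, so the maximum defining $\omega_q(s')$ is attained at some $u$ with $s_0<|u|\leq s'$. The law on that side of $q$ has exponent at least $1$, whence $\omega_q(s')\leq3(s'/s)\omega_q(s)$. Letting $s'\searrow s_1$ gives (\ref{eq:regular}).\qed

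\section{Sobolev Regularity}\label{sec:main}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $f=g\circ F$ be an amenable family at $(\bar x,\bar\lambda)$ with $g$ semialgebraic, let $A$ be of class $\mathcal{C}^1$, and let $x(\cdot)$ be a stable branch of solutions of $0\in A(x,\lambda)+\partial_xf(x,\lambda)$. Then there are an open ball $U$ around $\bar\lambda$ and a constant $C$ such that the following hold.
\begin{itemize}
\item[a)] On every segment $\{\lambda_0+te:a\leq t\leq b\}\subset U$ with $|e|=1$, the branch is absolutely continuous and
$$\int_a^b\Big|\frac d{dt}\,x(\lambda_0+te)\Big|^2dt\leq C.$$
\item[b)] The branch belongs to $W^{1,2}(U;\R^n)$ and is differentiable at almost every point of $U$.
\item[c)] If $A=0$, the restriction of $\lambda\mapsto f(x(\lambda),\lambda)$ to any segment in $U$ is a difference of two convex functions.
\end{itemize}
\end{thm}
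\textbf{Proof:} a) Take $L$, $K$, $\rho$ and the sets $E_q$ from Lemma \ref{lem:two}, and let $U$ have radius $\rho/8$. Every segment in $U$ lies in a segment of length $\rho/2$ whose points are within $\rho$ of $\bar\lambda$. Let $I_0$ be the parameter interval of this longer segment. Since its length is fixed and $X,Y$ are bounded, $\nu(I_0)\leq C$.

Fix an integer $j$, and consider the closed dyadic subintervals of $I_0$ of generation at most $j$. For such an interval $I$, let $\mathcal{E}(I)$ be the sum of $Q(J)$ over its dyadic subintervals $J$ of generation $j$. Define the \emph{rank} of $I$ by
$$k(I):=\max_{q\in I}\#\big(E_q\cap(0,2|I|)\big).$$
The rank is at most $K$, and it does not increase on passing to a subinterval. We shall find $C_*\geq1$, independent of $j$ and of the line, such that
\begin{equation}\label{eq:induct}
r\,\mathcal{E}(I)\leq C_*^{\,k(I)+1}\nu(I).
\end{equation}

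\emph{Step 1: a partition.} If $I$ has generation $j$, then $r\mathcal{E}(I)\leq\nu(I)$ by (\ref{eq:mono}). Otherwise, write $I=[a,b]$, and let $\mathcal{P}$ consist of the maximal dyadic subintervals of $I$ that have generation $j$ or rank less than $k(I)$. These are proper subintervals, and they partition $I$.

The parent of each $J\in\mathcal{P}$ has rank $k(I)$. So it contains a point $q_J$ such that $E_{q_J}$ has $k(I)$ elements in $(0,4|J|)$. By the definition of $k(I)$,
\begin{equation}\label{eq:free}
E_{q_J}\cap(4|J|,2|I|)=\emptyset.
\end{equation}
Every point of $J$ is within $2|J|$ of $q_J$. Let $q_*$ be the point chosen in this way for a shortest member of $\mathcal{P}$. Then $E_{q_*}$ also misses $(4|J|,2|I|)$, for every $J\in\mathcal{P}$.

\emph{Step 2: three points control the partition.} For $J\in\mathcal{P}$, let $z_J$ be a point of $\{a,b,q_*\}$ nearest to $q_J$, and set
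$$d_J:=|q_J-z_J|,\qquad h_J:=\max\{d_J,4L|J|\}.$$
Then $J$ lies within $2h_J$ of $z_J$. We claim that
\begin{equation}\label{eq:local}
Q(J)\leq C|J|\,\frac{\omega_{I,z_J}(2h_J)^2}{h_J^2}.
\end{equation}
If $h_J=4L|J|$, this follows from $Q(J)\leq4\omega_{I,z_J}(2h_J)^2/|J|$. Otherwise $h_J=d_J$ and
$$4L|J|\leq d_J\leq|q_J-q_*|\leq|I|.$$
By (\ref{eq:free}), Lemma \ref{lem:two} applies to $q_J$ and $q_*$, with $s_1=4|J|$, $s_2=2|I|$ and $s=d_J$. The interval $[q_J-d_J,q_J+d_J]$ lies in $I$ and within $2d_J$ of $z_J$. Therefore
$$\omega_{q_J}(4|J|)\leq\frac{12|J|}{d_J}\,\omega_{q_J}(d_J)\leq\frac{24|J|}{d_J}\,\omega_{I,z_J}(2d_J).$$
Since $Q(J)\leq4\omega_{q_J}(4|J|)^2/|J|$, inequality (\ref{eq:local}) follows.

\emph{Step 3: summation.} Fix $z\in\{a,b,q_*\}$. As $\omega_{I,z}$ is nondecreasing,
$$\frac{\omega_{I,z}(2h)^2}{h^2}\leq8\int_{2h}^\infty\frac{\omega_{I,z}(s)^2}{s^3}\,ds.$$
The intervals $J$ with $z_J=z$ and $2h_J\leq s$ lie within $s$ of $z$, so their total length is at most $2s$. Summing (\ref{eq:local}) and using (\ref{eq:dini}), we get
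$$\sum_{J:\,z_J=z}Q(J)\leq C\int_0^\infty\frac{\omega_{I,z}(s)^2}{s^2}\,ds\leq C\nu(I).$$
The increments of $y$ telescope over $\mathcal{P}$, and $y(b)-y(a)\leq\nu(I)$. Hence
$$\sum_{J\in\mathcal{P}}\nu(J)=y(b)-y(a)+3r\sum_{J\in\mathcal{P}}Q(J)\leq C_*\nu(I)$$
for a constant $C_*\geq1$.

Now argue by induction on the rank. Each $J\in\mathcal{P}$ has generation $j$ or smaller rank than $I$; when $k(I)=0$, only the first case occurs. In both cases $r\mathcal{E}(J)\leq C_*^{\,k(I)}\nu(J)$. Summing over $\mathcal{P}$ proves (\ref{eq:induct}). In particular, $r\mathcal{E}(I_0)\leq C_*^{K+1}\nu(I_0)$ for every $j$. By Riesz's criterion, $X$ is absolutely continuous on $I_0$ and $\int_{I_0}|X'|^2\leq C$.\medskip

b) The branch is continuous, and by a) it is absolutely continuous on lines with square integrable partial derivatives. So it belongs to $W^{1,2}(U;\R^n)$, and in particular it is approximately differentiable almost everywhere \cite{eg}.

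By (\ref{eq:mono}) and the Cauchy--Schwarz inequality, $y(t)+2r\int_a^t|X'|^2$ is nondecreasing on each segment in $U$. Thus the variation of $y$ is bounded uniformly over all such segments. For each $e$, the distributional derivative of $\langle Y,e\rangle$ in the direction $e$ is then a finite measure. By polarization, so is the symmetric part of the gradient of $Y$. An integrable vector field with this property is approximately differentiable almost everywhere \cite[Theorem 7.4]{acd}.

Consequently, for almost every $\lambda_0\in U$ there is a constant $c$ such that the set
$$\mathcal{G}:=\{\lambda:|x(\lambda)-x(\lambda_0)|+|Y(\lambda)-Y(\lambda_0)|\leq c|\lambda-\lambda_0|\}$$
has density one at $\lambda_0$. Let $h=|\lambda-\lambda_0|$ be small and positive. By density, there is a vector $u$ with $h\leq|u|\leq2h$ such that both $\lambda-u$ and $\lambda+u$ lie in $\mathcal{G}$. The segment joining them has $\nu=O(h)$, so (\ref{eq:holder}) gives $|x(\lambda)-x(\lambda-u)|=O(h)$. Hence $|x(\lambda)-x(\lambda_0)|=O(|\lambda-\lambda_0|)$. By Stepanov's theorem \cite[3.1.9]{fed}, a mapping with this property at almost every point is differentiable almost everywhere.\medskip

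c) Along a segment, $W(t)=f(X(t))$ is absolutely continuous, because $f$ is Lipschitz after the reduction of Lemma \ref{lem:reduce}. When $A=0$, inequality (\ref{eq:sub}) gives
$$W(t')\geq W(t)+y(t)(t'-t)-\frac r2|X(t')-X(t)|^2.$$
So $W'(t)=y(t)$ wherever $W$ and $X$ are both differentiable. Since $y$ has bounded variation, $W$ is a difference of convex functions.\qed

\section{Advanced Examples}\label{sec:adv}

We begin with minimizers. By Example \ref{ex:br}, the next result includes problems for which variational sufficiency fails.

\begin{cor}\label{cor:min}
Let $f$ be an amenable family at $(\bar x,\bar\lambda)$ with a semialgebraic outer function, and let $\bar x$ be fully substable. Then, near $(0,\bar\lambda)$, the solution mapping $M(v,\lambda)$ satisfies a) and b) of Theorem \ref{thm:main} as a function of $(v,\lambda)$, and the minimum value is a difference of convex functions on every segment.
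\end{cor}
\textbf{Proof:} Treat $(v,\lambda)$ as the parameter. The function $f(x,\lambda)-\langle v,x-\bar x\rangle$ is an amenable family with the semialgebraic outer function $(u,\alpha)\mapsto g(u)+\alpha$. If $v'\in\partial_xf(z,\lambda)-v$, with all variables near their reference values, then $z=M(v+v',\lambda)$ by Theorem \ref{thm:br}. So $|z-M(v,\lambda)|\leq\kappa|v'|$, where $\kappa$ is the Lipschitz constant of $M$ in $v$. Thus $M$ is a stable branch, and Theorem \ref{thm:main} applies with $A=0$.\qed\medskip

In the next result, $\mathcal{K}$ may be any product of polyhedra, second-order cones and cones of positive semidefinite matrices. The multiplier need not be unique.

\begin{cor}
Let $\mathcal{K}$ be a closed convex semialgebraic set, and let $C(\lambda)=\{x:F(x,\lambda)\in\mathcal{K}\}$ with $F$ of class $\mathcal{C}^2$. Let $A$ be of class $\mathcal{C}^1$, and assume Robinson's constraint qualification at $\bar x\in C(\bar\lambda)$. Suppose the solution mapping of
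$$v\in A(x,\lambda)+N_{C(\lambda)}(x)$$
has a single-valued localization around $(0,\bar\lambda)$ for $\bar x$ that is continuous, and Lipschitz in $v$ uniformly in $\lambda$. Then this localization satisfies a) and b) of Theorem \ref{thm:main} as a function of $(v,\lambda)$.
\end{cor}
\textbf{Proof:} Let $g$ be the indicator function of $\mathcal{K}$. Then (\ref{eq:cq}) is Robinson's condition, and $\partial_xf(x,\lambda)=N_{C(\lambda)}(x)$. As in the previous proof, the localization is a stable branch for $A(x,\lambda)-v$ with parameter $(v,\lambda)$.\qed\medskip

Finally, we return to the weighted sums and maxima of \cite[Section 5]{hp}. The index set of the maximum may now be infinite.

\begin{cor}
The conclusions of Corollary \ref{cor:min} hold at every fully substable point $\bar x$ of the following functions.
\begin{itemize}
\item[a)] The weighted maximum $f(x,\lambda)=\max_{s\in\Sigma}w(s,\lambda)h(s,x)$, where $\Sigma$ is nonempty, compact and semialgebraic, and $w,h$ are polynomials in $s$ whose coefficients are $\mathcal{C}^2$ functions of $\lambda$ and $x$ respectively.
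\item[b)] The weighted sum $f(x,\lambda)=\sum_{i=1}^m\lambda_ig_i(F_i(x))$ near a point $\bar\lambda$ with positive coordinates, where each $g_i$ is proper, lsc, convex and semialgebraic, each $F_i$ is $\mathcal{C}^2$, and the relations $\mu_i\in N_{\dom g_i}(F_i(\bar x))$, $\sum_i\nabla F_i(\bar x)^*\mu_i=0$ force every $\mu_i$ to vanish.
\end{itemize}
\end{cor}
\textbf{Proof:} a) Expand $w(s,\lambda)h(s,x)=\sum_\alpha s^\alpha F_\alpha(x,\lambda)$. Then $f=g\circ F$, where $g(u)=\max_{s\in\Sigma}\sum_\alpha s^\alpha u_\alpha$ is finite, convex and semialgebraic.

b) Let $\tilde g_i(u,\tau)=\tau g_i(u/\tau)$ for $\tau\geq\bar\lambda_i/2$, and $\tilde g_i(u,\tau)=\infty$ otherwise. This function is proper, lsc, convex and semialgebraic, and $f(x,\lambda)=\sum_i\tilde g_i(\lambda_iF_i(x),\lambda_i)$ for $\lambda$ near $\bar\lambda$. Every normal to $\dom\tilde g_i$ at $(\bar\lambda_iF_i(\bar x),\bar\lambda_i)$ has the form $(\mu_i,-\langle\mu_i,F_i(\bar x)\rangle)$ with $\mu_i\in N_{\dom g_i}(F_i(\bar x))$. So (\ref{eq:cq}) follows from the hypothesis, applied to the vectors $\bar\lambda_i\mu_i$.\qed

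\section{Open Questions}\label{sec:open}

Two hypotheses of Theorem \ref{thm:main} invite further study. The first is semialgebraicity. Lemma \ref{lem:two} uses the fact that only finitely many exponents occur, so the proof does not cover the exponential cone or entropy functions. We do not know whether the theorem holds for every convex $g$ that is definable in an o-minimal structure. The second is the continuity of $\nabla^2F$, which makes the relative error in Lemma \ref{lem:model} small. The estimates of Section \ref{sec:mono} need only a Lipschitz Jacobian, and we do not know whether that is enough for the theorem.

\end{document}
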